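# Multi-Server Differential Privacy Is Local Privacy, Round for Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheu and Yan proved that a non-interactive $k$-server protocol can be simulated by an internally private online algorithm if it is differentially private against an unbounded adversary controlling $\lceil k/2\rceil$ servers. We show that a much weaker simulator suffices, at a polynomial cost in samples: a two-round protocol with pure local privacy. The converse also holds, so this characterizes their model. More generally, for every constant $r$, multi-server protocols with $r$ rounds are polynomially equivalent to local protocols with $r$ rounds. Consequently, non-interactive protocols can need exponentially more samples than internally private algorithms, and each additional round can save an exponential factor. The corruption threshold is sharp: with one fewer corrupt server, non-interactive protocols have the power of the central model.

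## 1 Introduction

Differential privacy [DMNS06] is cheapest in the central model, where one trusted party holds all the data. In the local model nobody is trusted, and users randomize their own records. This can raise the sample complexity of a task exponentially [KLNRS08].

The multi-server model lies between the two [Ste20, Tal22]. Users divide their messages among $k\ge2$ servers. Each user must be protected from a coalition of all the other users and some of the servers. Throughout this paper, the coalition is semi-honest and computationally unbounded.

Cheu and Yan [CY23] proved the first lower bounds for *non-interactive* protocols in this model, in which each party speaks once. Their main theorem converts such a protocol into an *internally private* online algorithm, meaning one whose memory is differentially private at any single moment.

That theorem bounds the model from one side. It gives no information about tasks that internally private algorithms solve easily. Its authors also explain that their transformation runs into difficulty once one server replies to another. Which tasks can non-interactive protocols solve, and what does each further round add?

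### 1.1 Our Results & Techniques

We answer both questions up to polynomial factors. Let $\mathcal X$ be the data domain.

**Theorem 1.1 (Informal).** *Fix $r$. On i.i.d. inputs, an $r$-round protocol with $n$ users that is $\varepsilon$-private against $\lceil k/2\rceil$ servers can be simulated by an $r$-round $\varepsilon$-locally private protocol with $\mathrm{poly}(n)\cdot\log|\mathcal X|$ users. Conversely, every $r$-round local protocol can be run as an $r$-round multi-server protocol. Non-interactive protocols, with any number of servers, correspond to $r=2$.*

The table compares the main theorem of [CY23] with ours, for an $(\varepsilon,\delta)$-private protocol. In the last two rows, $\varepsilon$, $\beta$ and $r$ are constants.

| | [CY23] | This work |
|---|---|---|
| Protocols covered | non-interactive | non-interactive ($r=2$), or $r$ rounds among all parties |
| Simulator | online algorithm that reads raw data | $r$-round local protocol |
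| Privacy of simulator | internal, $(7\varepsilon,O(e^{5\varepsilon}\delta))$ | local, $(2\varepsilon,0)$ |
| Converse | false (Section 4) | true |
| Samples | $O(n)$ | $O(n^{4r}\log\lvert\mathcal X\rvert)$ |
| Error | $\beta+n\delta$ | $\beta+O(n^r\delta)$ |

When $r=2$ and the input distribution comes from a finite family $\mathcal D$, we reduce the number of samples to $O(n^2\log|\mathcal D|)$. We do not keep the linear overhead of [CY23], and no local simulator can: the factor $n^2$ is necessary, as is a dependence on $\log|\mathcal X|$ when $\delta>0$ (Appendix A.3). We leave open whether the exponent of $n$ must grow with $r$.

The weaker simulator yields lower bounds that a reduction to internal privacy cannot give.

**Theorem 1.2 (Informal).** *There is a learning problem on $O(d)$-bit examples for which non-interactive protocols need $\Omega(2^{d/2}/(\varepsilon\sqrt d))$ samples. Internally private algorithms and three-round multi-server protocols solve it with $\mathrm{poly}(d)/\varepsilon^2$ samples. For every fixed $r$, there is an exponential gap between $r$ and $r+1$ rounds.*

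Finally, non-interactive protocols that need only resist $\lceil k/2\rceil-1$ servers can run centrally private algorithms with no loss (Appendix A.2). Thus the non-interactive model is determined at every threshold. It is the central model if fewer than half of the servers are corrupt. From half up to $k-1$, it is polynomially equivalent to the two-round local model.

Our simulator searches for a synthetic distribution on which the protocol behaves as it does on the real one. Given a current guess $M$, a real user runs the protocol privately, playing one user with their own record and drawing all other records from $M$. They report the messages that cross between that user and one server, on one side, and everyone else, on the other. This report is locally private.

The guess $M$ may be far from the truth. What saves us is a delay: the messages that a set of parties sends in round $t$ depend only on what it saw through round $t-1$. So a guess that is good for $t-1$ rounds already produces nearly the right question about round $t$. The answers give a guess that is good for $t$ rounds.

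### 1.2 Related Work

The closest work is [CY23], whose exponential lower bounds rest on those of Cheu and Ullman [CU21]. Like [CU21], we use hybrid arguments that change one user at a time. Asi et al. [AFNNTZ26] prove a selection lower bound for adaptive Gaussian aggregation by passing to a local protocol with a larger privacy parameter. Their argument concerns that primitive, whereas we allow arbitrary protocols.

The value of rounds in the *local* model is known. Kasiviswanathan et al. [KLNRS08] separate one round from two using masked parities. Joseph, Mao and Roth [JMR20] separate $r$ rounds from $r+1$ using pointer chasing. Our hard problem iterates masked parity. What is new in Section 4 is the separation for multi-server protocols.

We use several established tools. The rectangle property of transcripts was applied to two-party privacy by McGregor et al. [MMPRTV10]. Our first fitting rule is a variant of the projection mechanism [NTZ13, Bas19], and the second is maximum likelihood with its standard Hellinger analysis. An honest majority permits general secure computation when interaction is allowed [BGW88, ABT18]. Our non-interactive construction combines private simultaneous messages [FKN94, IK97] with the player emulation idea of Hirt and Maurer [HM00].

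## 2 Preliminaries

All domains and message spaces are finite. We write $Q(P)$ for the output law of an algorithm $Q$ on an input drawn from $P$. We use total variation distance $\mathrm{TV}$ and Hellinger distance $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Both are metrics, and neither increases under post-processing. Moreover,
$$\mathrm{TV}\le h,\qquad h^2\le2\,\mathrm{TV},\qquad \sum_y\sqrt{P(y)P'(y)}=1-h^2(P,P')/2,$$
and $h^2$ is subadditive over independent coordinates.

Two laws are $(\varepsilon,\delta)$-close if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and likewise with $P,P'$ exchanged. A randomizer is $(\varepsilon,\delta)$-private if its output laws on any two inputs are $(\varepsilon,\delta)$-close. We omit $\delta$ when it is zero.

### 2.1 Multi-Server Protocols

The parties are $n$ users and $k\ge2$ servers. User $i$ holds $x_i\in\mathcal X$, and every party has an independent random tape. In each round, any party may send a private message to any other. The message is a function of the sender's input, its tape, and the messages it received in earlier rounds. After the last round, server $k$ computes the output.

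A protocol is *non-interactive* if the users speak once, to the servers, and the servers then act once each in the order $1,\dots,k$, sending only to later servers. This is the model of [CY23].

The *view* of a coalition consists of its users' inputs, all messages its members send or receive, and the output.

**Definition 2.1.** A protocol is *$(\varepsilon,\delta)$-private against $c$ servers* if the following holds for every coalition of at most $c$ servers and any number of users. On two input vectors that differ only at one user outside the coalition, the laws of the view are $(\varepsilon,\delta)$-close.

### 2.2 Local Protocols

An *$r$-round $\varepsilon$-local protocol* divides its users in advance into $r$ batches. Each user sends one message, obtained by applying an $\varepsilon$-private randomizer to their input. The randomizer may depend on the user's index and on the messages of earlier batches. An analyst outputs a randomized function of all the messages.

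Such a protocol is also an $\varepsilon$-internally private online algorithm, whose state is the list of messages sent so far.

## 3 From Multi-Server Protocols to Local Protocols

In both theorems below, $\Pi$ is a $k$-server protocol with $n$ users that is $(\varepsilon,\delta)$-private against $\lceil k/2\rceil$ servers. Let $r$ be its number of rounds, or let $r=2$ if $\Pi$ is non-interactive. Let $\beta\in(0,1/2)$.

**Theorem 3.1.** *There is an $r$-round $2\varepsilon$-local protocol $L_\Pi$ with*
$$m=O\!\left(e^{2\varepsilon}\,r^5\,(2n)^{4r}\,\beta^{-4}\log\frac{r|\mathcal X|}{\beta}\right)$$
*users such that, for every distribution $D$ on $\mathcal X$,*
$$\mathrm{TV}\big(\Pi(D^n),L_\Pi(D^m)\big)\le\beta+2r(2n)^r\delta.$$
*If $\delta=0$, then $L_\Pi$ is $\varepsilon$-local.*

**Theorem 3.2.** *Suppose $r=2$, and let $\mathcal D$ be a finite family of distributions on $\mathcal X$. There is a two-round $2\varepsilon$-local protocol $L_\Pi$ with $m=O(n^2\beta^{-2}\log(|\mathcal D|/\beta))$ users such that, for every $D\in\mathcal D$,*
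$$\mathrm{TV}\big(\Pi(D^n),L_\Pi(D^m)\big)\le\beta+O(n^2\delta).$$

These theorems concern samples, not running time. The converse is Theorem A.1.

We first study the messages that cross certain cuts of a two-server protocol. We then build the simulator for two servers, and finally reduce the general case to that one.

### 3.1 Properties of Cut Transcripts

Until Section 3.3, $\Pi$ has two servers and $r$ rounds. For a user $i$ and a server $s\in\{1,2\}$, call these two parties the *inside* of the cut $(i,s)$, and call the rest the *outside*. Write $\bar s=3-s$. The *cut transcript* $K^t_{i,s}$ consists of

- the messages from the inside to the outside in rounds $1,\dots,t$, and
- the messages from the outside to the inside in rounds $1,\dots,t-1$.

For $\vec P=(P_1,\dots,P_n)$, let $K^t_{i,s}(\vec P)$ and $\Pi(\vec P)$ be the laws of this transcript and of the output when the inputs $x_j\sim P_j$ are independent. The *state* of a set of parties after round $t$ consists of their inputs, their tapes, and the messages they have received so far.

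**Claim 3.3.** *We can write $\Pr[K^t_{i,s}=\kappa]=a(\kappa)\,b_{P_i}(\kappa)$, where $a$ depends only on $(P_j)_{j\ne i}$, and $b_{P_i}$ depends only on $P_i$ and is linear in it. Given $K^t_{i,s}$, the law of the outside's state after round $t$ does not depend on $P_i$.*

*Proof.* Let $u$ be the input and tapes of the inside, and let $w$ be those of the outside. Call $u$ *compatible* with $\kappa$ if the inside, when run on $u$ and fed the incoming messages listed in $\kappa$, sends the outgoing messages listed in $\kappa$. Define compatibility of $w$ in the same way.

By induction on the rounds, $K^t_{i,s}=\kappa$ exactly when both $u$ and $w$ are compatible. Since $u$ and $w$ are independent, the probability factors as claimed. Given $K^t_{i,s}=\kappa$, the law of $w$ is its original law conditioned on compatibility, which does not involve $P_i$. The outside's state after round $t$ is a function of $(w,\kappa)$. ∎

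The next lemma expresses the delay described in the introduction.

**Lemma 3.4.** *Suppose $\vec P$ and $\vec P'$ differ only in coordinate $j$.*

*(a) For $i\ne j$ we have $K^1_{i,s}(\vec P)=K^1_{i,s}(\vec P')$, and for $t\ge2$,*
$$\mathrm{TV}\big(K^t_{i,s}(\vec P),K^t_{i,s}(\vec P')\big)\le\mathrm{TV}\big(K^{t-1}_{j,\bar s}(\vec P),K^{t-1}_{j,\bar s}(\vec P')\big).$$

*(b) $\mathrm{TV}\big(\Pi(\vec P),\Pi(\vec P')\big)\le\mathrm{TV}\big(K^r_{j,1}(\vec P),K^r_{j,1}(\vec P')\big)$.*

*Proof.* The transcript $K^t_{i,s}$ is a function of the state of user $i$ and server $s$ after round $t-1$. For $t=1$, this state does not involve $x_j$. For $t\ge2$, note that both parties are outside the cut $(j,\bar s)$. By Claim 3.3, their state can be sampled from $K^{t-1}_{j,\bar s}$ by a procedure that is the same for $\vec P$ and $\vec P'$. This proves (a).

The output is a function of the state of server 2 after round $r$, and server 2 is outside the cut $(j,1)$. The same argument proves (b). ∎

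We now turn cut transcripts into randomizers. For a distribution $M$, let $M[i\gets P]$ be the vector with $P$ in coordinate $i$ and $M$ in every other coordinate.

**Definition 3.5.** On input $x$, the *probe* $W_{t,M}$ chooses $(i,s)\in[n]\times\{1,2\}$ uniformly. It runs $\Pi$ with $x_i=x$ and the other inputs drawn independently from $M$. It reports $(i,s,K^t_{i,s})$.

Every probe is $(\varepsilon,\delta)$-private. Indeed, $K^t_{i,s}$ is part of the view of the outside, which contains only one server. Definition 2.1 therefore applies for each choice of $(i,s)$ and of the other inputs, and we may average over these choices.

Since the report includes $(i,s)$,
$$\sum_{i,s}\mathrm{TV}\big(K^t_{i,s}(M[i\gets P]),K^t_{i,s}(M[i\gets P'])\big)=2n\cdot\mathrm{TV}\big(W_{t,M}(P),W_{t,M}(P')\big).\tag{1}$$
The same identity holds with $h^2$ in place of $\mathrm{TV}$.

We remove $\delta$ with a known lemma (see [CU21, CY23]). Appendix B proves the form we need.

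**Lemma 3.6.** *If $W$ is $(\varepsilon,\delta)$-private, there are a distribution $q$ and a randomizer $Q$ such that, for all $x$,*
$$e^{-\varepsilon}q\le Q(x)\le e^{\varepsilon}q\ \text{ pointwise},\qquad \mathrm{TV}(Q(x),W(x))\le\delta.$$
*In particular, $Q$ is $2\varepsilon$-private, and $Q=W$ if $\delta=0$.*

### 3.2 The Two-server Case

#### 3.2.1 Step One: Probing One Round at a Time

The simulator uses $r$ batches of $m_0$ users and a deterministic fitting rule, specified below.

> **Algorithm 1: the local protocol $L_\Pi$**
>
> 1. Let $M_0$ be any fixed distribution on $\mathcal X$.
> 2. For $t=1,\dots,r$:
>    - Put $W_t=W_{t,M_{t-1}}$. Obtain $Q_t$ and $q_t$ from $W_t$ by Lemma 3.6.
>    - Each user in batch $t$ applies $Q_t$ to their input and sends the result.
>    - Fit a distribution $M_t$ to the messages of batches $1,\dots,t$.
> 3. Draw $n$ independent inputs from $M_r$, run $\Pi$ on them, and return its output.

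Each user speaks once, and $Q_t$ is determined by the earlier batches. So $L_\Pi$ is an $r$-round $2\varepsilon$-local protocol for any fitting rule, and it is $\varepsilon$-local if $\delta=0$.

#### 3.2.2 Step Two: Fitting a Synthetic Distribution

**Claim 3.7.** *Let $m_0\ge e^{2\varepsilon}\tau^{-4}\ln(4r|\mathcal X|/\beta)$. There is a fitting rule such that, for every $D$, with probability at least $1-\beta/2$,*
$$\mathrm{TV}\big(Q_t(M_{t'}),Q_t(D)\big)\le\tau\qquad\text{for all }1\le t\le t'\le r.$$

*Proof.* Let $\phi_{t,P}=Q_t(P)/q_t$, and write $\phi_{t,x}$ when $P$ is the point mass at $x$. These functions take values in $[0,e^\varepsilon]$. Inner products and norms are taken with respect to $q_t$.

Let $A_t(x)$ be the average of $\phi_{t,x}(y)$ over the messages $y$ of batch $t$. Say that $P$ *passes test $t$* if
$$|\langle\phi_{t,x},\phi_{t,P}\rangle-A_t(x)|\le\tau^2\qquad\text{for all }x\in\mathcal X.$$
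The rule takes $M_{t'}$ to be a distribution that passes tests $1,\dots,t'$, or $M_0$ if there is none.

Given the earlier batches, $A_t(x)$ is an average of $m_0$ independent terms with mean $\langle\phi_{t,x},\phi_{t,D}\rangle$. By Hoeffding's inequality and a union bound, $D$ passes all tests except with probability
$$2r|\mathcal X|\exp(-2m_0\tau^4e^{-2\varepsilon})\le\beta/2.$$

Suppose it does. For $t\le t'$, both $D$ and $M_{t'}$ then pass test $t$. Hence $\psi=\phi_{t,M_{t'}}-\phi_{t,D}$ satisfies
$$\|\psi\|_2^2=\sum_x\big(M_{t'}(x)-D(x)\big)\langle\phi_{t,x},\psi\rangle\le2\cdot2\tau^2.$$
The distance in the claim is $\frac12\|\psi\|_1\le\frac12\|\psi\|_2\le\tau$. ∎

#### 3.2.3 Step Three: From Probes to Outputs

The probe $W_t$ was built from the outdated guess $M_{t-1}$. We show that agreement on these probes nevertheless forces agreement on the output.

**Claim 3.8.** *Fix any distributions $D,M_0,\dots,M_r$, and let $W_t=W_{t,M_{t-1}}$. If $\mathrm{TV}(W_t(M_{t'}),W_t(D))\le\theta$ for all $1\le t\le t'\le r$, then*
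$$\mathrm{TV}\big(\Pi(M_r^n),\Pi(D^n)\big)\le r(2n)^r\theta.$$

*Proof.* Let $\mathcal C_t=\{D,M_t,\dots,M_r\}$. For $t\ge1$, let $\eta_t(i,s)$ be the maximum of $\mathrm{TV}(K^t_{i,s}(\vec P),K^t_{i,s}(\vec P'))$ over pairs $\vec P,\vec P'\in\mathcal C_t^n$ that differ only in coordinate $i$. Put $\eta_0(i,s)=0$ and $E_t=\sum_{i,s}\eta_t(i,s)$.

Take a pair that attains $\eta_t(i,s)$. In both vectors, replace the coordinates $j\ne i$ by $M_{t-1}$, one at a time. All vectors that arise lie in $\mathcal C_{t-1}^n$. By Lemma 3.4(a), replacing coordinate $j$ moves the law of $K^t_{i,s}$ by at most $\eta_{t-1}(j,\bar s)$.

We arrive at $M_{t-1}[i\gets P_i]$ and $M_{t-1}[i\gets P_i']$, where $P_i,P_i'\in\mathcal C_t$. If these vectors differ, compare each with $M_{t-1}[i\gets D]$. The triangle inequality gives
$$\eta_t(i,s)\le2\sum_{j\ne i}\eta_{t-1}(j,\bar s)+\sum_{t'=t}^r\mathrm{TV}\big(K^t_{i,s}(M_{t-1}[i\gets M_{t'}]),K^t_{i,s}(M_{t-1}[i\gets D])\big).$$
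Sum over $(i,s)$ and apply (1):
$$E_t\le(2n-2)E_{t-1}+2nr\theta.$$
Since $E_0=0$, induction gives $E_t\le r(2n)^t\theta$.

Finally, pass from $D^n$ to $M_r^n$ one coordinate at a time. By Lemma 3.4(b), the law of the output moves by at most $\sum_j\eta_r(j,1)\le E_r$. ∎

*Proof of Theorem 3.1 for two servers.* Put $\tau=\beta/(2r(2n)^r)$, and take the least $m_0$ allowed by Claim 3.7. Then $m=rm_0$ is as stated. On the event in that claim, Lemma 3.6 gives the hypothesis of Claim 3.8 with $\theta=\tau+2\delta$. The total error is therefore at most
$$\beta/2+r(2n)^r(\tau+2\delta)=\beta+2r(2n)^r\delta.\qquad∎$$

#### 3.2.4 A Quadratic Bound for Two Rounds

First-round messages from different users are independent. For $r=2$, this lets us take $\tau$ of order $\beta/n$.

*Proof of Theorem 3.2 for two servers.* Run Algorithm 1 with
$$\tau=\beta/(16n),\qquad m_0=\lceil2\tau^{-2}\ln(4|\mathcal D|/\beta)\rceil.$$

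*Fitting.* Let $\Lambda_{t'}(P)$ be the product of the probabilities $Q_t(P)(y)$ over all $t\le t'$ and all messages $y$ of batch $t$. Choose $M_{t'}\in\mathcal D$ to maximize $\Lambda_{t'}$. For $P\in\mathcal D$, define
$$Z_{t'}(P)=\sqrt{\frac{\Lambda_{t'}(P)}{\Lambda_{t'}(D)}}\cdot\exp\Big(\frac{m_0}2\sum_{t\le t'}h^2\big(Q_t(P),Q_t(D)\big)\Big).$$
Each message contributes a factor whose conditional mean is $(1-h^2/2)e^{h^2/2}\le1$, where $h$ is the distance for its batch. Hence $\mathbb E Z_{t'}(P)\le1$.

By Markov's inequality, with probability at least $1-\beta/2$, all $2|\mathcal D|$ of these variables are at most $4|\mathcal D|/\beta$. Fix an outcome in this event. Since $\Lambda_{t'}(M_{t'})\ge\Lambda_{t'}(D)$, we get $h(Q_t(M_{t'}),Q_t(D))\le\tau$ for all $t\le t'$. With $\sigma=\tau+2\sqrt{2\delta}$, Lemma 3.6 then gives
$$\begin{gathered}h(W_1(D),W_1(M_1))\le\sigma,\qquad h(W_1(M_2),W_1(M_1))\le2\sigma,\\ \mathrm{TV}(W_2(M_2),W_2(D))\le\tau+2\delta.\end{gathered}\tag{2}$$

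*Hybrids.* Pass from $D^n$ to $M_2^n$ one coordinate at a time. By Lemma 3.4(b), the output moves by at most $\sum_i\Delta_i$. Here $\Delta_i$ is the total variation distance between the laws of $K^2_{i,1}$ for $P_i=D$ and for $P_i=M_2$, with every other $P_j$ fixed to its value in $\{D,M_2\}$ at that step.

Let $\Delta_i'$ be the same distance when every other $P_j$ equals $M_1$. By (1) and (2),
$$\sum_i\Delta_i'\le2n(\tau+2\delta).$$

*Changing the other users.* Fix $i$. Let $\nu$ and $\nu'$ be the laws of $K^2_{i,1}$ when $P_i=(D+M_2)/2$ and the other users are as in $\Delta_i$ and $\Delta_i'$, respectively. In the notation of Claim 3.3, put
$$g=\frac{|b_D-b_{M_2}|}{b_D+b_{M_2}}\in[0,1],$$
where $0/0=0$. This function does not depend on the other users' distributions. So $\Delta_i=\mathbb E_\nu g$ and $\Delta_i'=\mathbb E_{\nu'}g$. The pointwise inequality $\nu\le2\nu'+2(\sqrt\nu-\sqrt{\nu'})^2$ yields
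$$\Delta_i\le2\Delta_i'+2h^2(\nu,\nu').$$

The transcript $K^2_{i,1}$ is a function of the inside's input and tapes and of the first-round messages that each outside party sends to the inside. These pieces are independent. Only the pieces from users $j\ne i$ have different laws in the two experiments. The piece from user $j$ is part of $K^1_{j,2}$, whose law depends only on $P_j$. Subadditivity, the $h^2$ form of (1), and (2) give
$$h^2(\nu,\nu')\le\sum_{P\in\{D,M_2\}}2n\,h^2\big(W_1(P),W_1(M_1)\big)\le10n\sigma^2.$$
Therefore
$$\sum_i\Delta_i\le4n(\tau+2\delta)+20n^2\sigma^2\le4n\tau+40n^2\tau^2+328n^2\delta\le\beta/2+328n^2\delta.$$
Adding the failure probability $\beta/2$ completes the proof. ∎

### 3.3 The Multi-server Case

We merge servers as in [CY23].

**Claim 3.9.** *For $\Pi$ and $r$ as in Theorem 3.1, there is an $r$-round two-server protocol with the same output law that is $(\varepsilon,\delta)$-private against one server.*

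*Proof.* Let the first new server play servers $1,\dots,\lceil k/2\rceil$, and let the second play the rest. The view of a coalition containing one new server is a function of the view of a coalition containing at most $\lceil k/2\rceil$ old ones. So privacy is preserved, and no rounds are added.

If $\Pi$ is non-interactive, two rounds suffice. The users speak in round 1. The first new server runs its servers in order, and in round 2 it sends every message addressed to the second group. The second new server then runs its servers in order and produces the output. ∎

Theorems 3.1 and 3.2 now follow for every $k$.

## 4 Lower Bounds for Multi-Server Protocols

We apply the simulation to a chain of parities in which each link is masked by the previous one.

### 4.1 Chained Parity Learning

**Definition 4.1.** Let $z=(z_1,\dots,z_L)$ with each $z_\ell\in\{0,1\}^d$, and put $z_0=0^d$. A sample from $D_z$ is a uniform triple $(\ell,j,v)\in[L]\times[d]\times\{0,1\}^d$ together with the label
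$$y=\langle z_{\ell-1},v\rangle\oplus z_\ell[j],$$
where the inner product is taken modulo 2. A predictor is *good for $z$* if it mispredicts $y$ from $(\ell,j,v)$ with probability less than $1/(2L)$. A protocol *learns $L$-chains* if, for every $z$, it outputs a good predictor with probability at least $9/10$ on samples from $D_z$.

**Theorem 4.2.** *For $\varepsilon\le1$, an $L$-round $\varepsilon$-local protocol learns $L$-chains from $O(L^3d^3\log(2Ld)/\varepsilon^2)$ samples. The same number of samples suffices for an $\varepsilon$-internally private algorithm, and for an $L$-round $k$-server protocol that is $\varepsilon$-private against $k-1$ servers.*

*Proof.* Put $\hat z_0=0^d$. Batch $\ell$ is given an estimate $\hat z_{\ell-1}$ and is split into groups indexed by $j\in[d]$. A user in group $j$ whose sample begins with $(\ell,j)$ computes $y\oplus\langle\hat z_{\ell-1},v\rangle$. Every other user in the group picks a uniform bit. Each user flips their bit with probability $1/(1+e^\varepsilon)$ and reports it.

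If $\hat z_{\ell-1}=z_{\ell-1}$, each report equals $z_\ell[j]$ with probability $1/2+\Omega(\varepsilon/(Ld))$. With groups of size $O((Ld/\varepsilon)^2\log(2Ld))$, majority votes recover all of $z$ with probability at least $9/10$. The remaining statements follow from Section 2.2 and Theorem A.1. ∎

### 4.2 The Cost of One Missing Round

The following local lower bound extends the Fourier argument for masked parity in [KLNRS08].

**Lemma 4.3.** *Let $\varepsilon\le2$ and $L=r+1$. Suppose an $r$-round $\varepsilon$-local protocol outputs a good predictor with probability at least $3/4$ for every $z$. Then it has $m=\Omega(2^d/\varepsilon^2)$ users.*

*Proof.* Draw $z$ uniformly. Let $D_z^{(t)}$ be $D_z$ with the label replaced by a uniform bit whenever $\ell>t$. This distribution depends only on $z_1,\dots,z_t$. In the *ideal* execution, batch $t$ draws its inputs from $D_z^{(t)}$.

The ideal transcript does not depend on $z_L$. Complementing $z_L$ flips the label on a $1/L$ fraction of the triples, so no predictor is good for both versions of $z$. The ideal execution therefore succeeds with probability at most $1/2$. By the inequalities of Pinsker and Jensen,
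$$\mathbb E_z\,\mathrm{KL}(\text{ideal transcript}\,\|\,\text{real transcript})\ge1/8.\tag{3}$$

By the chain rule, the left side is the sum over users of $\mathbb E\,\mathrm{KL}(Q(D_z^{(t)})\|Q(D_z))$. Here $t$ is the user's batch and $Q$ is their randomizer in the ideal execution. In particular, $Q$ is independent of $(z_t,\dots,z_L)$.

Condition on $Q$, and let $q$ be its output law on some fixed input. For $w$ in the support of $q$, put $f_w(x)=Q(x)(w)/q(w)-1$, so that $|f_w|\le e^\varepsilon-1$. Since KL divergence is at most $\chi^2$ divergence and $Q(D_z)\ge e^{-\varepsilon}q$,
$$\mathrm{KL}\big(Q(D_z^{(t)})\|Q(D_z)\big)\le e^\varepsilon\sum_wq(w)\big(\mathbb E_{D_z}f_w-\mathbb E_{D_z^{(t)}}f_w\big)^2.$$

Fix $w$. Let $g_{\ell,j}(v)=\frac12\big(f_w(\ell,j,v,0)-f_w(\ell,j,v,1)\big)$, with Fourier coefficients $\hat g_{\ell,j}(u)=\mathbb E_v[(-1)^{\langle u,v\rangle}g_{\ell,j}(v)]$. Then
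$$\mathbb E_{D_z}f_w-\mathbb E_{D_z^{(t)}}f_w=\mathbb E_{\ell,j}\Big[\mathbf 1[\ell>t]\,(-1)^{z_\ell[j]}\,\hat g_{\ell,j}(z_{\ell-1})\Big].$$
For $\ell>t$, the vector $z_{\ell-1}$ is uniform given $Q$. By Jensen's inequality and Parseval's identity, the expected square of this expression is at most $2^{-d}(e^\varepsilon-1)^2$. Thus (3) gives $m\,e^\varepsilon(e^\varepsilon-1)^2\,2^{-d}\ge1/8$. ∎

**Theorem 4.4.** *Let $\varepsilon\le1$, and let $\Pi$ be a protocol with $n$ users that is $(\varepsilon,\delta)$-private against $\lceil k/2\rceil$ servers.*

*(a) Suppose $\Pi$ is non-interactive and learns 3-chains, and $\delta\le c/n^2$ for a small enough absolute constant $c$. Then $n=\Omega(2^{d/2}/(\varepsilon\sqrt d))$.*

*(b) Suppose $\Pi$ has $r$ rounds and learns $(r+1)$-chains, and $\delta\le1/(40r(2n)^r)$. Then $n=\Omega(2^{d/(5r)})$.*

*Proof.* Take $\beta=1/10$. In each case below, the simulation error is at most $3/20$. So Lemma 4.3 applies to $L_\Pi$ with privacy parameter $2\varepsilon$.

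For (a), apply Theorem 3.2 to the $2^{3d}$ distributions $D_z$. This gives $n^2d=\Omega(2^d/\varepsilon^2)$.

For (b), apply Theorem 3.1 with $\log|\mathcal X|=O(d+\log r)$. This gives $r^6d\,(2n)^{4r}=\Omega(2^d)$. Now use $d=O(2^{d/5})$ and take $4r$-th roots. ∎

Theorems 4.2 and 4.4 prove Theorem 1.2. Theorem 4.2 and Lemma 4.3 also show that, for $r\ge2$, no local simulator with polynomial overhead can use fewer than $r$ rounds.

## A Matching Protocols

Whenever we add elements of a finite set, we identify the set with a cyclic group. *Additive shares* of a value are uniform group elements conditioned on summing to that value.

### A.1 From Local Protocols to Multi-Server Protocols

**Theorem A.1.** *For every $r$-round $\varepsilon$-local protocol, there is an $r$-round $k$-server protocol with the same users and output law that is $\varepsilon$-private against $k-1$ servers. Users speak only in round 1. If $r=2$, the protocol is non-interactive.*

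*Proof.* In round 1, the users of batch 1 send their local messages to every server. Each user in a later batch prepares a table. For every possible history $H$ of the earlier batches, the table holds a sample from $Q_H(x)$, where $Q_H$ is the user's randomizer after that history. The user sends additive shares of the table to the $k$ servers.

At the start of round $t\ge2$, all servers know the actual history $H$. Each server sends the others its share of entry $H$ for every user in batch $t$. In round $r$, these shares go only to server $k$, which then acts as the analyst.

For privacy, fix a user $i$ outside the coalition, and condition on the inputs and tapes of all other users. This fixes the history $H$ that $i$ faces. If $i$ is in batch 1, the view is a randomized function of $i$'s local message.

Otherwise, since some server is honest, the shares that the coalition receives from $i$ are uniform and independent of the table. The honest servers' shares of entry $H$ are uniform subject to the correct total, and their shares of the other entries are never used. So the view is a randomized function of one sample from $Q_H(x_i)$. In both cases it is $\varepsilon$-private. ∎

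### A.2 One Fewer Corrupt Server

**Theorem A.2.** *Let $A$ be a centrally $(\varepsilon,\delta)$-private algorithm on $\mathcal X^n$ with rational output probabilities. There is a non-interactive $k$-server protocol with the same output law that is $(\varepsilon,\delta)$-private against $\lceil k/2\rceil-1$ servers.*

We make no claim about efficiency. We use the existence of perfect private simultaneous messages (PSM) protocols.

**Fact A.3 ([FKN94, IK97]).** *For every function $g(y_1,\dots,y_N)$ on finite sets, there are a finite set $G$ and maps $\mu_1,\dots,\mu_N$ with the following property. For uniform $\rho\in G$, the tuple $(\mu_a(y_a,\rho))_{a\in[N]}$ determines $g(y)$, and its law depends only on $g(y)$.*

Consider a protocol that always outputs a deterministic function $f(x)$ of the users' inputs. Call it *secure for* $T\subseteq[k]$ if, for every set $U$ of users, the law of the view of $T$ and $U$ depends only on $f(x)$ and $(x_i)_{i\in U}$.

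**Claim A.4.** *Let $\mathcal Z$ be a family of subsets of $[k]$ such that $T\cup T'\ne[k]$ for all $T,T'\in\mathcal Z$. Then every $f$ has a non-interactive protocol that is secure for all $T\in\mathcal Z$.*

*Proof.* We induct on $k\ge1$. If no member of $\mathcal Z$ contains $k$, the users send their inputs to server $k$. This covers $k=1$.

Otherwise, add $\emptyset$ to $\mathcal Z$, and let $T_1,\dots,T_N$ be the members that do not contain $k$. Put
$$\mathcal Z_a=\{T_a\}\cup\{T\setminus\{k\}:k\in T\in\mathcal Z\}.$$
No two members of $\mathcal Z_a$ cover $[k-1]$. Indeed, if two did and one came from a set containing $k$, the original sets would cover $[k]$. If both were $T_a$, then $T_a$ and any member containing $k$ would cover $[k]$.

*The protocol.* Apply Fact A.3 to $g(y_1,\dots,y_N)=f(y_1+\dots+y_N)$, where each $y_a$ is a vector of $n$ inputs. User $i$ draws additive shares $y_{i,1},\dots,y_{i,N}$ of $x_i$, a uniform $\rho_i\in G$, and uniform pads $p_{i,1},\dots,p_{i,N}$. The user sends the pads to server $k$.

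For each $a$ in parallel, the users and servers $1,\dots,k-1$ run the inductive protocol for $\mathcal Z_a$ with fresh tapes. User $i$ supplies $(y_{i,a},\rho_i,p_{i,a})$, and the function computed is
$$c_a=\mu_a\Big((y_{i,a})_{i\in[n]},\sum_i\rho_i\Big)+\sum_ip_{i,a}.$$
Server $k-1$ forwards every $c_a$ to server $k$, which removes the pads and decodes $f(x)$. Each party acts once.

*Security.* We may assume that some user is outside $U$. Condition on the values drawn by the users in $U$, whose law depends only on their inputs.

Suppose $k\in T$. Then every subprotocol is secure for $T\setminus\{k\}$. So the view can be generated from the pads and the values $c_a$, or equivalently from the pads and the PSM messages. The sum $\sum_i\rho_i$ is uniform and independent of the shares and pads. Given the pads, the law of the PSM messages therefore depends only on $f(x)$.

Suppose instead that $T=T_a$. Then subprotocol $a$ is secure. So the view can be generated from $f(x)$, the value $c_a$, and all inputs to the other subprotocols. The honest users' inputs to those subprotocols are uniform, because share $a$ is missing. Given these inputs, $c_a$ is uniform, because it contains an honest user's pad $p_{i,a}$. Again the law of the view depends only on $f(x)$ and the values held by $U$. ∎

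*Proof of Theorem A.2.* Write $A(x)=f(x,\omega)$ with $\omega$ uniform in a finite cyclic group. Each user appends a uniform $\omega_i$ to their input. Compute $f(x,\sum_i\omega_i)$ by Claim A.4, taking $\mathcal Z$ to be all sets of at most $\lceil k/2\rceil-1$ servers.

If some user is honest, the output has law $A(x)$ even given the corrupt users' $\omega_i$. The view is thus a randomized function of $A(x)$ and the corrupt users' inputs. ∎

### A.3 The Overhead Cannot Be Removed

We use the standard two-server noisy sum. Users additively share vectors modulo $4n$. Each server adds its own noise to the sum of its shares, and server 1 sends its total to server 2. A coalition with one server sees only a post-processing of its own inputs and of the true sum plus the other server's noise. Take $\varepsilon=1$.

*Quadratic overhead.* Let the users hold bits, and give noise $u$ probability proportional to $e^{-|u|}$, where $|u|$ is the cyclic distance from zero. This protocol is $1$-private. For a large constant $C$ and all large $n$, it distinguishes $\mathrm{Ber}(0)$ from $\mathrm{Ber}(C/n)$ with probability $0.99$.

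On these two input laws, the outputs of any $2$-private randomizer have $\chi^2$ divergence at most $(e^2-1)^2C^2/n^2$. By the chain rule and Pinsker's inequality, a $2$-local protocol with any number of rounds needs $\Omega(n^2)$ users. So the exponent in Theorem 3.2 is optimal.

*Dependence on the domain.* Let the users share indicator vectors indexed by $\mathcal X$. In each coordinate, give noise $u$ probability proportional to $e^{-|u|/2}$ on $|u|\le B$. For a suitable $B=O(\log(1/\delta))$, this protocol is $(1,\delta)$-private. If $n=4B+1$ users all hold the same $x$, the largest noisy count always identifies $x$.

Fix $\delta$ small enough that the term $16n^2\delta$ in Theorem 3.1 is below $1/10$. Then $n$ is a constant. Each $2$-private message carries at most 2 nats of information about $x$. By Fano's inequality, a local simulator needs $\Omega(\log|\mathcal X|)$ users.

## B Deferred Proofs

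*Proof of Lemma 3.6.* Fix an input $x_0$ and let $q=W(x_0)$. For each $x$, clip the probability vector $W(x)$ to the range $[e^{-\varepsilon}q,e^\varepsilon q]$. Clipping removes some mass $A$ and adds some mass $B$. Applying privacy to the sets on which the two bounds are violated gives $A,B\le\delta$.

If $A\ge B$, add a further mass $A-B$ while staying below $e^\varepsilon q$. This is possible because $e^\varepsilon q$ has total mass at least 1. If $A<B$, remove a further mass $B-A$ while staying above $e^{-\varepsilon}q$, which has total mass at most 1.

Let $Q(x)$ be the resulting distribution. In the first case the total mass added is $A$, and in the second the total mass removed is $B$. Hence $\mathrm{TV}(Q(x),W(x))\le\max(A,B)\le\delta$. ∎
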